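# A Short Proof of the Oracle Property for Multiple Change Point Estimation in High-Dimensional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Liu, Zhang and Liu proposed two procedures, RDPA and RWBS, for locating multiple change points in Gaussian graphical models. Their main theorem states that both recover the number of change points and locate them at the rate of an oracle that knows the graphs. We give a short, self-contained proof. One approximation of the gain function handles both initial estimators, and one leave-out comparison handles the refinement. The resulting bound is sharper than the original and also leads to the limiting distribution. Two examples show that the side conditions we make explicit cannot be omitted.

*Keywords:* Graphical models, Change point detection, Oracle property, Lasso stability.

## 1 Introduction

Gaussian graphical models encode conditional dependence in a precision matrix, which may change when data are collected over time. We observe independent vectors

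$$X^t\sim N(0,\Sigma^t),\qquad t=1,\dots,n,$$

in $\mathbb R^p$. The covariance is constant on each segment $I_j=(\eta_{j-1},\eta_j]$, where $0=\eta_0<\dots<\eta_{K+1}=n$. The objectives are (a) to estimate $K$ and the $\eta_j$, (b) to estimate the graphs, and (c) to derive the law of the estimated locations. Both $p$ and $K$ may grow with $n$.

Wang, Liu, Zhang and Liu (henceforth WLZL) first segment the data by dynamic programming or wild binary segmentation. They then refit all locations with the nodewise Lasso coefficients held fixed. Their main result, the oracle property of their Theorems 3.2 and 3.5, is that this refit removes the sparsity and logarithmic factors from the location error. According to their Remark 3.7, the proof bounds the gain function in several mixed-data configurations and then applies an M-estimation argument.

Interval-wise Lasso segmentation goes back to Leonardi and Bühlmann (2016). Existing analyses of dynamic programming typically classify estimated segments by the number of true change points they contain (Li et al., 2023). Those of wild binary segmentation rest on the shape of the CUSUM curve (Fryzlewicz, 2014). The closest results on refinement are Kaul et al. (2020), for one change in a graphical model, and Xu et al. (2024), for boundedly many changes in a regression. Both allow more general distributions, but need a signal stronger than the detection threshold by a sparsity factor and logarithms.

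Our proof has two components.

**(1) Initial estimation.** Every empirical gain is close to its population version (Lemma A.2). Both algorithms are then analyzed by adding, moving or deleting cuts. Neither a classification of segments nor a CUSUM lemma is needed.

**(2) Refinement.** The observations in a window have little influence on the Lasso fit (Lemma A.3). Moreover, the loss summed over nodes is a single Gaussian quadratic form, whose concentration gains a factor $p$. This factor pays for union bounds over all windows, so the oracle rate requires no peeling or maximal inequality.

Several ideas are borrowed. The Lasso calculations follow Bickel et al. (2009) and Belloni and Chernozhukov (2013). Reducing segmentation to uniform bounds on interval losses appears in Qian et al. (2024), and local modification of an optimal partition in Verzelen et al. (2023). The leave-out comparison is a stability argument in the style of Bousquet and Elisseeff (2002).

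Section 2 recalls the procedures, Section 3 states the results, and Section 4 concludes. Proofs are in Appendix A and the examples in Appendix B.

We close with notation. Put $L=\log(p\vee n)$ and $N=\min_j|I_j|$. Intervals consist of integers, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $x\lesssim y$ for $x\le Cy$. The constants $c,C>0$ depend only on the constants $\phi,C_\lambda,C_R$ below. All statements are for large $n$.

## 2 Methodology

### 2.1 Two-step Refined Dynamic Programming Algorithm

For an interval $I$, let $S_I=\sum_{t\in I}X^t(X^t)^\top$ and $\Sigma_I=\mathbb ES_I$. We collect the nodewise regression vectors $\theta^a$ in a matrix $B$ with columns $\beta^a=e_a-\theta^a$. The letter $B$ always denotes a matrix with unit diagonal. The total squared loss is $\ell_I(B)=\operatorname{tr}(B^\top S_IB)$, and its expectation is minimized by

$$B_I=\Sigma_I^{-1}\{\operatorname{diag}(\Sigma_I^{-1})\}^{-1}.$$

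The true coefficients are $B_j=B_{I_j}$. The nodewise Lasso and its loss are

$$\widehat B_I\in\arg\min_B\Big\{\ell_I(B)+\lambda_I\sum_a\|\beta^a\|_1\Big\},\qquad \lambda_I=C_\lambda\sqrt{|I|L},\qquad Z(I)=\ell_I(\widehat B_I).$$

Lasso ties are resolved by minimal norm. Our losses and locations are $n$ times those of WLZL, whose $\lambda_n$ corresponds to $C_\lambda\sqrt{L/n}$.

**Step 1.** Minimize $\sum_J\{Z(J)+\gamma\}$ over partitions of $(0,n]$ into at most $k_{\max}+1$ intervals $J$. This gives cuts $\widehat\eta_1<\dots<\widehat\eta_{\widehat K}$ and fits $\widehat B_j=\widehat B_{(\widehat\eta_{j-1},\widehat\eta_j]}$, with outer endpoints $0$ and $n$.

**Step 2.** The refined estimator $\widehat\eta^{\,r}$ minimizes

$$\sum_{j=1}^{\widehat K+1}\ell_{(\tau_{j-1},\tau_j]}(\widehat B_j)\quad\text{over}\quad 0=\tau_0<\dots<\tau_{\widehat K+1}=n. \tag{2.1}$$

The final coefficients $\widehat\theta^{\,a,r}(j)$ are the Lasso fits on the refined segments. The oracle estimator $\ddot\eta$ minimizes (2.1) with $K$ and $B_j$ in place of $\widehat K$ and $\widehat B_j$.

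### 2.2 Refined Wild Binary Segmentation

The gain from separating adjacent intervals $U$ and $V$ is

$$\widehat G(U,V)=Z(U\cup V)-Z(U)-Z(V).$$

RWBS replaces Step 1 by a recursion, started on $(0,n]$, that uses given intervals $F_1,\dots,F_M$. On the current interval $J$, it maximizes the gain over all splits of all $J\cap F_m$ into two parts longer than a trimming length $t_0$. If the maximum is at least $\gamma$, it records the cut and recurses on both sides of it in $J$. Step 2 is unchanged.

## 3 Theoretical Properties

### 3.1 Basic Assumptions

Let $\Delta_j=\|B_{j+1}-B_j\|$ and $\Delta=\min_j\Delta_j$, with $\Delta^2=p$ if $K=0$. The normalized jumps of WLZL are $\psi_j=\Delta_j/\sqrt p$ and $\kappa=\Delta/\sqrt p$.

WLZL list their assumptions in a supplement that was not available to us. We therefore state ours in full and compare them with the conditions displayed in their main text.

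**Assumption A.** The eigenvalues of every $\Sigma^t$ lie in $[1/\phi,\phi]$.

**Assumption B.** Every column of every $B_I$ has at most $s\ge1$ nonzero off-diagonal entries, and

$$u:=psL=o(N\Delta^2).$$

**Assumption C.** The constant $C_\lambda$ is large enough, and $C_\gamma u\le\gamma\le c_\gamma N\Delta^2$ with $C_\gamma$ large enough and $c_\gamma$ small enough. For RDPA, $k_{\max}\ge K$. For RWBS, $t_0\le c_\gamma N$, all $|F_m|\le C_RN$, and each $\eta_j$ lies in some $F_m$ at distance between $N/2$ and $3N/4$ from both ends.

The last requirement is the event $\mathcal M$ of WLZL. Next, call $I_j$ *recurrent* if $\|B_i-B_j\|<\Delta/2$ for some $i\ne j$. Let $K_0$ be the largest number of consecutive recurrent segments.

**Assumption D.** $K_0u=o(N\Delta^2)$.

**Remark 3.1.** Besides Assumption A and the tuning ranges, two of these conditions are not displayed in the main text of WLZL.

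- Assumption D is automatic if $K$ is bounded, and for arbitrary $K$ if no segment is recurrent.
- The cap $|F_m|\le C_RN$ is automatic if $N\asymp n$. It is also imposed by Wang et al. (2019); see the discussion in Kovács et al. (2023).

Appendix B shows that the oracle property is false if either condition is simply dropped.

### 3.2 Main Result I: Estimation of Change Points

**Theorem 3.2. (Initial and refined estimators)** Under Assumptions A–D, the following hold for both algorithms with probability $1-O(1/n)$, simultaneously for all $j$ and $a$:

1. $\widehat K=K$ and $\psi_j^2|\widehat\eta_j-\eta_j|\lesssim sL$;
2. $\psi_j^2|\ddot\eta_j-\eta_j|\lesssim L/p$;
3. $\psi_j^2|\widehat\eta_j^{\,r}-\eta_j|\lesssim L/p+sL^2/N$;
4. $\|\widehat\theta^{\,a,r}(j)-\theta^a(j)\|_1\lesssim s\sqrt{L/N}$.

Part 1 does not use Assumption D.

WLZL measure sparsity by $s_*$, the size of the union $S_*$ of the supports of all $\theta^a(j)$. We work in their high-dimensional setting, taken to mean $\log n=O(\log p)$, where their tuning $\lambda_n\propto\sqrt{\log p/n}$ agrees with ours. Their displayed conditions are then

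$$N\kappa^2\ge C_{SNR}\,s_*L^{1+\xi}\ \text{ for some }\xi>0,\qquad s_*^2L=o(N). \tag{3.1}$$

**Corollary 3.3. (Oracle property)** Suppose that $\log n=O(\log p)$, that (3.1) holds, and that Assumptions A, C and D hold with $s=s_*$. Then, for both algorithms, $\mathbb P(\widehat K=K)\to1$ and

$$\max_j\frac{|\ddot\eta_j-\eta_j|}{n}+\max_j\frac{|\widehat\eta^{\,r}_j-\eta_j|}{n}=o_P\Big(\frac1{n\kappa^2}\Big).$$

These are Theorems 3.2 and 3.5 of WLZL, with $o_P$ in place of $O_P$.

**Remark 3.4.** Theorem 3.2(1) also gives parts (1) and (2) of their preliminary Theorems 3.1 and 3.4. Part (3) of those theorems asserts the rate $s\sqrt{L/N}$ at every node for the *initial* coefficients. We prove it at every node for the final coefficients, but only in root mean square over nodes for the initial ones. The oracle property does not need more.

### 3.3 Main Result II: Inference of Change Points

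Fix finitely many indices $j$. For each, let $\zeta_t=\ell_{\{t\}}(B_j)-\ell_{\{t\}}(B_{j+1})$.

**Assumption E.** For these indices, $\Delta_j\to0$. Moreover, $|\mathbb E\zeta_t|/\Delta_j^2\to\sigma_i^*(j)^2$ and $\operatorname{Var}(\zeta_t)/\Delta_j^2\to4\sigma_i(j)^2>0$, where $i=1$ for $t\in I_{j+1}$ and $i=2$ for $t\in I_j$.

For independent standard Brownian motions $\mathbb W_{ij}$, define

$$\mathcal Z_j(x)=2\sigma_i(j)\mathbb W_{ij}(|x|)-\sigma_i^*(j)^2|x|,$$

with $i=1$ for $x\ge0$ and $i=2$ for $x<0$.

**Theorem 3.5. (Limiting distribution)** Suppose Assumptions A–E hold, and either $p$ is bounded or $uL^2=O(N\Delta^2)$. Then, for both algorithms and jointly over the fixed indices,

$$\Delta_j^2(\widehat\eta_j^{\,r}-\eta_j)\Rightarrow\arg\max_x\mathcal Z_j(x).$$

In particular, these estimators are asymptotically independent.

**Remark 3.6.** Theorem 3.8 of WLZL normalizes by $\psi_j^2$. For fixed $p$ this changes only the constants in the limit. In the setting of Corollary 3.3, however, $\psi_j^2(\widehat\eta_j^{\,r}-\eta_j)\to0$ in probability. A nondegenerate limit therefore needs a larger normalization, here $\Delta_j^2=p\psi_j^2$.

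## 4 Summary

The oracle property of RDPA and RWBS follows from a uniform approximation of the gain and the stability of the Lasso. The argument sharpens the location rate and identifies the scale of the limiting distribution. It also exposes two ways in which the procedures can fail: long runs of recurring graphs, and search intervals much longer than the spacing.

## Appendix A: Proofs

### A.1 Preliminaries

Put $M_I=S_I-\Sigma_I$ and split the loss as $\ell_I(B)=\|B\|_I^2+\nu_I(B)$, where

$$\|A\|_I^2=\operatorname{tr}(A^\top\Sigma_IA)\asymp|I|\,\|A\|^2,\qquad \nu_I(A)=\operatorname{tr}(A^\top M_IA).$$

Assumption A gives $\|B_I\|_{\rm op}\le\phi^2$. Hence $\Delta^2\lesssim p$, and Assumption B implies $sL=o(N)$. Since $\Sigma_IB_I$ is diagonal and $B-B_I$ has zero diagonal,

$$\|B\|_I^2-\|B_I\|_I^2=\|B-B_I\|_I^2. \tag{A.1}$$

The left side is at most $\sum_i(\|B\|^2_{I\cap I_i}-\|B_i\|^2_{I\cap I_i})$. Applying (A.1) to each term gives

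$$|I|\,\|B-B_I\|^2\lesssim R(I,B):=\sum_i|I\cap I_i|\,\|B-B_i\|^2. \tag{A.2}$$

Both relations also hold column by column.

We use two standard inequalities. Let $g$ be a standard Gaussian vector and $\Gamma$ a standard Gaussian $m\times p$ matrix. Each inequality holds with probability at least $1-2e^{-x}$.

- For a square matrix $A$, $|g^\top Ag-\operatorname{tr}A|\lesssim\|A\|\sqrt x+\|A\|_{\rm op}x$ (Rudelson and Vershynin, 2013, Theorem 1.1).
- For bounded $T\subset\mathbb R^p$, $\sup_{v\in T}\big|\|\Gamma v\|-\sqrt m\|v\|\big|\lesssim\mathbb E\sup_{v\in T}g^\top v+\sqrt x\sup_{v\in T}\|v\|$ (Liaw et al., 2017, Theorem 1.4).

We take $x=10L$ and apply them $O((p\vee n)^7)$ times, so all applications hold together with probability $1-O(1/n)$. We work on this event.

Let $\Lambda_W=\sqrt{(|W|+L)L}$. For an interval $W$ and a matrix $A$ independent of the observations in $W$, the first inequality gives

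$$|\operatorname{tr}(AM_W)|\lesssim\|A\|\sqrt{|W|L}+\|A\|_{\rm op}L\lesssim\|A\|\Lambda_W. \tag{A.3}$$

Taking $A=\beta_I^ae_b^\top$ and $A=B_IB_I^\top-B_JB_J^\top$, we obtain, for all intervals $I,J,W$,

$$\|M_W\beta_I^a\|_\infty\lesssim\Lambda_W,\qquad|\nu_W(B_I)-\nu_W(B_J)|\lesssim\sqrt L\,\|B_I-B_J\|_W+L. \tag{A.4}$$

For $W$ within one segment, apply the second inequality to the image of the unit $\ell_1$ ball under $(\Sigma^t)^{1/2}$. It gives $|(v^\top S_Wv)^{1/2}-(v^\top\Sigma_Wv)^{1/2}|\lesssim\sqrt L\|v\|_1$ for all $v$. A general $W$ meets at most $2+|W|/N$ segments, so squaring and summing yields

$$|v^\top M_Wv|\le\tfrac18v^\top\Sigma_Wv+CL(1+|W|/N)\|v\|_1^2. \tag{A.5}$$

Call $I$ *long* if $|I|\ge C_0sL$, where $C_0$ is a large constant.

**Lemma A.1. (Lasso bounds)**

(a) Let $I$ be long, let $W\subset I$ be a possibly empty interval, and put $S=S_I-M_W$. Let $\beta$ minimize $\beta^\top S\beta+\lambda_I\|\beta\|_1$ subject to $\beta_a=1$, and put $d=\beta-\beta_I^a$. Then

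$$|I|\,\|d\|^2+d^\top Sd+\lambda_I\|d\|_1\lesssim sL,$$

and $\beta$ has at most $192\phi^2s$ nonzero entries besides $\beta_a$.

(b) For every $I$ and every long $J$, we have $|Z(I)-\ell_I(B_I)|\lesssim u$ and $\ell_I(\widehat B_J)\ge\ell_I(B_I)-Cu$.

*Proof.* (a) The matrix $S=S_{I\setminus W}+\Sigma_W$ is positive semidefinite. By (A.5) and $sL=o(N)$,

$$\frac{|I|}{2\phi}\|v\|^2\le v^\top Sv\le\frac{3\phi|I|}2\|v\|^2\quad\text{whenever }\|v\|_1^2\le400\phi^2s\|v\|^2. \tag{A.6}$$

Write $\lambda=\lambda_I$. By (A.4) and the choice of $C_\lambda$, we have $|(S\beta_I^a)_b|\le\lambda/4$ for $b\ne a$. Comparing $\beta$ with $\beta_I^a$ therefore gives

$$d^\top Sd+\tfrac\lambda2\|d\|_1\le2\lambda\sqrt s\,\|d\|.$$

Thus (A.6) applies to $d$, so $\|d\|\le4\phi\lambda\sqrt s/|I|$ and the right side is at most $8\phi\lambda^2s/|I|$. This proves the first claim.

At each nonzero entry $b\ne a$, optimality gives $|(S\beta)_b|=\lambda/2$, hence $|(Sd)_b|\ge\lambda/4$. Suppose there are $k=\lfloor192\phi^2s\rfloor+1$ such entries. Let $v$ carry the signs of $Sd$ on them and vanish elsewhere. Then

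$$(k\lambda/4)^2\le(v^\top Sd)^2\le(v^\top Sv)(d^\top Sd)\le12\phi^2k\lambda^2s,$$

a contradiction.

(b) Let $I$ be long. Adding $d$ to $\beta_I^a$, where $d_a=0$, changes the loss by $d^\top S_Id$, up to an error of at most $\lambda\|d\|_1/2$. For the columns of $\widehat B_I$ this change is $O(sL)$ by (a). For those of $\widehat B_J$, sparsity and (A.6) bound it below by $c|I|\|d\|^2-C\lambda\sqrt s\|d\|\ge-C'sL$. Now sum over nodes.

If $I$ is not long, (A.5) gives $\ell_I(B_I)\lesssim u$ and $Z(I)\le\ell_I(\mathrm{Id})\lesssim u$. Losses are nonnegative, so both claims follow. ∎

### A.2 The initial estimators

For adjacent intervals, define the population gain

$$G(U,V)=\min_B\{\|B-B_U\|_U^2+\|B-B_V\|_V^2\}.$$

By (A.1) the minimum is attained at $B_{U\cup V}$. The triangle inequality and (A.2) give, for every $B$,

$$G(U,V)\asymp(|U|\wedge|V|)\|B_U-B_V\|^2,\qquad G(U,V)\lesssim R(U\cup V,B). \tag{A.7}$$

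**Lemma A.2. (Gain approximation)** For all adjacent $U,V$ and all $0<\epsilon\le1$,

$$|\widehat G(U,V)-G(U,V)|\le\epsilon G(U,V)+Cu/\epsilon.$$

*Proof.* By Lemma A.1(b),

$$\widehat G(U,V)=\sum_{T\in\{U,V\}}\{\ell_T(B_{U\cup V})-\ell_T(B_T)\}+O(u).$$

By (A.1) and (A.4), the sum equals $G+O(\sqrt{LG}+L)$. ∎

Let $U,W,V$ be consecutive intervals, in either direction of time. Suppose that attaching $W$ to $V$ is at least as good as attaching it to $U$, meaning $Z(U)+Z(W\cup V)\le Z(U\cup W)+Z(V)$. This says $\widehat G(W,V)\le\widehat G(W,U)$, so

$$G(W,V)\le(1+\epsilon)G(W,U)+Cu/\epsilon. \tag{A.8}$$

**Proof of Theorem 3.2(1) for RDPA.** It suffices to treat the problem without the constraint $k_{\max}$, since its minimizers will turn out to have $K$ cuts.

*Adding cuts.* Let $h$ be the smaller of $N$ and the distance from $\eta_j$ to the nearest endpoint of an estimated segment. If $h>0$, add cuts at $\eta_j\pm h$ where needed, and then at $\eta_j$. By Lemma A.2, the first two gains are at least $-Cu$ and the last is at least $ch\Delta_j^2-Cu$. Their sum is at most $3\gamma$ by optimality, so $h\Delta_j^2\lesssim\gamma$. Thus the cut $\widehat\eta_j$ nearest to $\eta_j$ lies at a distance $h_j\lesssim\gamma/\Delta_j^2$, and $h_j\le N/4$.

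*Moving a cut.* Suppose $\widehat\eta_j<\eta_j$; the opposite case is symmetric. Put $W=(\widehat\eta_j,\eta_j]$, and let $U$ and $W\cup V$ be the estimated segments that meet at $\widehat\eta_j$. Then $|V|\ge|W|$, because $\widehat\eta_j$ is the nearest cut.

Either $U\subset I_j$, or else $|U|\ge N/2$ and $R(U,B_j)\lesssim\gamma$ by the previous step. In both cases (A.2) gives $\|B_U-B_j\|^2\lesssim\gamma/N\le c_\gamma\Delta^2$. Likewise $\|B_V-B_{j+1}\|^2\lesssim c_\gamma\Delta^2$. Now (A.7) and (A.8) give $h_j\Delta_j^2\lesssim c_\gamma h_j\Delta_j^2+u$. Hence $h_j\Delta_j^2\lesssim u$, which is the claimed rate.

*Deleting a cut.* Any further cut lies inside some $(\widehat\eta_{j-1},\widehat\eta_j]$, where the outer endpoints are $0$ and $n$. On this interval $R(\cdot,B_j)\lesssim u$. By (A.7) and Lemma A.2, the gain of the cut is at most $Cu<\gamma$, so deleting it would lower the criterion. Thus $\widehat K=K$. ∎

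**Proof of Theorem 3.2(1) for RWBS.** We show by induction that the current interval has the form $(\widehat\eta_i,\widehat\eta_k]$ with $i<k$. Here $\widehat\eta_0=0$ and $\widehat\eta_{K+1}=n$, and any other endpoint satisfies $\Delta_l^2|\widehat\eta_l-\eta_l|\le C_1u$. These errors are $o(N)$. The constant $C_1$ is fixed at the end, and no other constant in this proof, except $C_\gamma$, depends on it.

If $k=i+1$, then (A.7) and Lemma A.2 bound all gains by $C(1+C_1)u<\gamma$, and the recursion stops.

Otherwise put $\bar\Delta=\max_{i<j<k}\Delta_j$. By Assumption C, some admissible split has gain $\gtrsim N\bar\Delta^2$. A cut $z$ is therefore recorded; let $U$ and $V$ be its left and right parts. Since $U\cup V$ meets at most $C_R+2$ segments, some $l\in(i,k]$ satisfies $R(T,B_l)\lesssim|T|\bar\Delta^2+C_1u$ for both $T=U,V$. By (A.7) and (A.2),

$$N\bar\Delta^2\lesssim(|U|\wedge|V|)\|B_U-B_V\|^2\lesssim(|U|\wedge|V|)\bar\Delta^2+C_1u.$$

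Hence $\|B_U-B_V\|\gtrsim\bar\Delta$, and $|U|,|V|\ge2h$ for an integer $h\asymp N$ with $t_0<h\le N/2$. Moving the cut by at most $h$ is therefore admissible.

One of $(z-h,z]$ and $(z,z+h]$ lies within a true segment. By symmetry, assume $W=(z-h,z]\subset I_j$. Put

$$x=\|B_U-B_j\|_W^2/h,\qquad y=\|B_V-B_j\|_W^2/h,\qquad\text{so that }x+y\gtrsim\bar\Delta^2.$$

*Moving left.* We have $G(W,U\setminus W)\ge hx$. Testing $B=B_V+\epsilon(B_j-B_V)$ in the definition of $G$ gives

$$G(W,V)\le(1-\epsilon)^2hy+\epsilon^2\phi^2|V|y\le(1-\epsilon)hy$$

for a small constant $\epsilon$, because $|V|\lesssim h$. By (A.8),

$$x\le(1+\epsilon/2)(1-\epsilon)y+Cu/N.$$

In particular, $y\gtrsim\bar\Delta^2$.

*Moving right.* Put $h'=h\wedge(\eta_j-z)$ and $W'=(z,z+h']$. If $h'>0$, then $G(W',V\setminus W')\ge h'y$ and $G(W',U)\le h'x$. By (A.8) again,

$$h'y\le(1+\epsilon/2)h'x+Cu\le(1+\epsilon/2)^2(1-\epsilon)h'y+C'u.$$

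Since $(1+\epsilon/2)^2(1-\epsilon)<1$, we get $h'\bar\Delta^2\le C_1u$, which defines $C_1$. Thus $h'=o(N)$, and so $h'=\eta_j-z$. As $z$ is at least $2h$ from both current endpoints, $i<j<k$. Setting $\widehat\eta_j=z$ completes the induction. ∎

### A.3 The refined estimator

Put $r_i^2=u/|I_i|$ and $r^2=u/N$. Then $r_i\le r=o(\Delta)$.

**Lemma A.3. (Stability)** For all $i$ and all intervals $W$,

$$\|\widehat B_i-B_i\|\lesssim r_i,\qquad|\nu_W(\widehat B_i)-\nu_W(B_i)|\lesssim r_i\Lambda_W+r_i^2(|W|+L).$$

*Proof.* By Theorem 3.2(1), it suffices to treat $\widehat B_J$ for all deterministic $J$ with $|J|\ge|I_i|/2$ and $R(J,B_i)\lesssim u$. After splitting $W$ into at most three parts, we may assume that $W\subset J$ or $W\cap J=\emptyset$.

In the first case, let $B'$ be the Lasso fit computed from $S'=S_J-M_W$, with penalty $\lambda_J$. In the second, let $B'=\widehat B_J$. Either way, $B'$ is independent of the observations in $W$. By Lemma A.1(a) and (A.2), both $B'$ and $\widehat B_J$ lie within $Cr_i$ of $B_i$. Applying (A.3) to $A=B'B'^\top-B_iB_i^\top$ gives

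$$|\nu_W(B')-\nu_W(B_i)|\lesssim(r_i+r_i^2)\Lambda_W.$$

Since $\Lambda_W\le|W|+L$, it remains to compare $B'$ with $\widehat B_J$ when $W\subset J$. Let $\beta'$ and $\beta'+d$ be corresponding columns. Their two Lasso objectives differ by $\nu_W$, and the one minimized by $\beta'$ increases by at least $d^\top S'd$ from $\beta'$ to $\beta'+d$. Therefore

$$0\le d^\top S'd\le\nu_W(\beta')-\nu_W(\beta'+d)=-2d^\top M_W\beta'-d^\top M_Wd. \tag{A.9}$$

The vector $d$ has at most $384\phi^2s$ nonzero entries. Also $\|\beta'\|\lesssim1$, so (A.3) gives $\|M_W\beta'\|_\infty\lesssim\Lambda_W$. Rearranging (A.9) and using (A.6),

$$|J|\,\|d\|^2\lesssim d^\top S_Jd\le2|d^\top M_W\beta'|\lesssim\sqrt s\,\Lambda_W\|d\|.$$

Thus $\|d\|\lesssim\sqrt s\Lambda_W/|J|$. Because $-d^\top M_Wd\le\phi|J|\|d\|^2$, the right side of (A.9) is $O(s\Lambda_W^2/|J|)$. Its sum over the $p$ nodes is $O(r_i^2(|W|+L))$. ∎

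**Proof of Theorem 3.2(2) and (3).** Put $u_0=L(1+r^2)$, so that $u_0\lesssim u$. For $W\subset I_j$, relations (A.1), (A.4) and Lemma A.3 give

$$\ell_W(\widehat B_i)-\ell_W(B_j)=\|\widehat B_i-B_j\|_W^2+O\big(\sqrt L\,\|B_i-B_j\|_W+|W|r_i^2+u_0\big).$$

For $i=j$ this is $O(|W|r_j^2+u_0)=O(u)$. Using also $r=o(\Delta)$ and Lemma A.1(b), the cost of giving $W$ the label $i$ satisfies

$$\ell_W(\widehat B_i)-\ell_W(\widehat B_j)\ge\begin{cases}c|W|\,\|B_i-B_j\|^2-Cu_0,&\text{if }\|B_i-B_j\|\ge\Delta/2,\\-Cu,&\text{always.}\end{cases} \tag{A.10}$$

Let $\tau$ minimize (2.1). We claim that $\tau_j<\eta_{j+1}$ for all $j\le K$. If not, take a maximal run $f,\dots,f+q-1$ of consecutive violating indices. Then $f+q\le K$, $\tau_{f-1}<\eta_f$ and $\eta_{f+q}<\tau_{f+q}<\eta_{f+q+1}$.

Reset $\tau_f,\dots,\tau_{f+q}$ to their true values. This is admissible, corrects every label on $(\eta_f,\tau_{f+q}]$, and changes no other label. That stretch contains $q$ whole segments, all wrongly labelled throughout. The old and true cuts divide it into at most $2q+1$ pieces.

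The first case of (A.10) applies on $I_{f+1}$, whose label is $f$, and on every non-recurrent segment. It therefore covers at least $q/(K_0+1)$ whole segments. By Assumptions B and D, the reset lowers the criterion by at least

$$\frac{cqN\Delta^2}{K_0+1}-C(2q+1)u>0,$$

a contradiction. By symmetry, $\tau_j>\eta_{j-1}$ for all $j\ge1$.

Each $\tau_j$ can now be reset to $\eta_j$ on its own. Optimality and (A.10) give $\Delta_j^2|\tau_j-\eta_j|\lesssim u_0$, and division by $p$ proves part 3.

For the oracle, (A.1) and (A.4) give (A.10) directly, with the true matrices and $u_0=L$. The same argument proves part 2. ∎

**Proof of Theorem 3.2(4).** Let $J$ be the $j$th refined segment. By part 3, $|\widehat\eta_l^{\,r}-\eta_l|\lesssim L/\Delta_l^2+L$. Also $\|\beta_{l+1}^a-\beta_l^a\|^2\lesssim\Delta_l^2\wedge1$. The columnwise form of (A.2) thus gives $\|\beta_J^a-\beta_j^a\|^2\lesssim L/N$. This difference has at most $2s$ nonzero entries, so Lemma A.1(a) finishes the proof.

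For an initial segment $J$, (A.2) gives instead $p^{-1}\sum_a\|\beta_J^a-\beta_j^a\|^2\lesssim sL/N$. This yields the averaged bound in Remark 3.4. ∎

**Proof of Corollary 3.3.** Nodes outside $S_*$ are isolated in every segment. Hence every $\Sigma_I$, and its inverse, is diagonal outside $S_*\times S_*$. So $s=s_*$ is a valid choice, and (3.1) implies Assumption B.

If $K\ge1$, each $B_{j+1}-B_j$ has at most $s_*$ nonzero columns, so $\kappa^2\lesssim s_*/p$. Then (3.1) gives $pL=O(N)$, and

$$\Big(\frac{s_*L^2}N\Big)^2=\frac{s_*^2L}N\cdot\frac{L^3}N=o\Big(\frac{L^2}p\Big).$$

Since $L=O(\log p)$, the bounds in parts 2 and 3 of Theorem 3.2 tend to zero. ∎

### A.4 Proof of Theorem 3.5

After removing the plug-in error, we follow the classical argmax argument (Bai, 1997). We use the Hájek–Rényi inequality. If $T_m$ are partial sums of independent centered variables with variances at most $\sigma^2$, and $b_m>0$ is nondecreasing, it states that $\mathbb P(\sup_m|T_m|/b_m>1)\le\sigma^2\sum_mb_m^{-2}$.

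For $|m|\le N/2$, let $\widehat Y_j(m)$ be the decrease in (2.1) when the $j$th cut moves from $\eta_j$ to $\eta_j+m$. Let $Y_j(m)$ be its oracle version. The refined errors are $o(N)$, so $\widehat\eta_j^{\,r}-\eta_j$ maximizes $\widehat Y_j$. We claim that

$$\sup_m\frac{|\widehat Y_j(m)-Y_j(m)|}{1+|m|\Delta_j^2}=o_P(1). \tag{A.11}$$

Let $W$ be the window crossed by the cut. By (A.1), the $\|\cdot\|_W^2$ terms contribute $O(|m|r\Delta_j)=o(|m|\Delta_j^2)$. For the $\nu_W$ terms there are two cases.

- If $uL^2=O(N\Delta^2)$, then $rL=O(\Delta_j)\to0$, and Lemma A.3 makes them $o(1+|m|\Delta_j^2)$.
- If $p$ is bounded, they are $O(r\|M_W\|)$. Hájek–Rényi, applied entrywise, gives $\sup_m\Delta_j\|M_W\|/(1+|m|\Delta_j^2)=O_P(1)$, and $r=o(\Delta_j)$.

This proves (A.11).

The process $Y_j$ is a two-sided random walk. Its steps have mean at most $-\Delta_j^2/\phi$ and variance $O(\Delta_j^2)$. By Hájek–Rényi, $Y_j(m)\le x-|m|\Delta_j^2/(2\phi)$ for all $m$, with probability $1-O(1/x)$. Together with (A.11), this shows that $\Delta_j^2(\widehat\eta_j^{\,r}-\eta_j)$ is tight.

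The steps are Gaussian quadratic forms, so their fourth central moments are at most $15$ times their squared variances. Lyapunov's condition therefore holds. The functional central limit theorem and (A.11) give $\widehat Y_j(\lfloor x/\Delta_j^2\rfloor)\Rightarrow\mathcal Z_j(x)$ uniformly on compact sets. The walks $Y_j$ use disjoint observations, so the convergence is joint, with independent limits. Each $\mathcal Z_j$ is continuous and almost surely has a unique maximizer. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) now transfers the convergence to the tight maximizers. ∎

## Appendix B: The Side Conditions Cannot Be Omitted

In both examples all variances equal one, and only nodes 1 and 2 are correlated, with correlation $\varrho_j$ on $I_j$. Thus $s_*=2$. Assumption A, condition (3.1) and $\log n=O(\log p)$ hold in both.

**Example B.1 (Assumption D).** Let all segments have length $N$, and set

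$$p=\lfloor N^{1/10}\rfloor,\quad K=\lfloor N^{3/8}\rfloor,\quad\vartheta=\tfrac12C_\lambda\sqrt{L/N},\quad\varrho_j=\tfrac14+(-1)^jN^{-3/8}+j\vartheta/2.$$

Impose Assumption C. By Theorem 3.2(1), the initial errors are $O(N^{0.85}L)$. The average correlation on the $j$th initial segment $J$ is therefore $\varrho_j+o(N^{-1/2})$.

From here on, constants do not depend on $C_\lambda$. By (A.3), all entries of each $M_W$ are $O(\Lambda_W)$. For large $C_\lambda$, the Lasso optimality conditions then show that only the edge $\{1,2\}$ is selected. Its two coefficients are

$$\frac{(S_J)_{12}-\lambda_J/2}{(S_J)_{bb}}=\varrho_j-\vartheta+O(\sqrt{L/N}),\qquad b=1,2.$$

Since $\varrho_j-\vartheta=\varrho_{j-2}$, shrinkage makes $\widehat B_j$ fit segment $j-2$ better than that segment's own estimate does.

For $W\subset I_j$ and $D=|W|\,\|\widehat B_i-B_j\|^2$, the excess loss $\ell_W(\widehat B_i)-\ell_W(B_j)$ lies between $D/2-CL$ and $2D+CL$. Every partition with all errors at most $N/4$ thus has total excess at least $(cC_\lambda^2-C)KL$. The shifted partition $(1,2,\eta_1,\dots,\eta_{K-2})$ has total excess $O(KL+N\Delta^2)=O(KL)$.

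For large $C_\lambda$, it follows that $\max_j|\widehat\eta_j^{\,r}-\eta_j|>N/4$ with probability tending to one. The oracle rate would be $\kappa^{-2}\asymp N^{0.85}$.

**Example B.2 (interval lengths).** Let $n$ be even, and set

$$p=\lfloor n^{1/10}\rfloor,\quad N=2\lfloor\sqrt n\rfloor,\quad\eta_{1,2}=(n\mp N)/2,\quad(\varrho_1,\varrho_2,\varrho_3)=(-\tfrac12,0,\tfrac12).$$

Run RWBS with $\gamma=C_\gamma u$ and $t_0=0$. Use two intervals that ensure $\mathcal M$, together with $(0,n]$. The first cut is the best split of $(0,n]$, since its gain is of order $n$ while the other intervals give $O(N)$.

For $|t-n/2|\le N$, the matrices $B_{(0,t]}$ and $B_{(t,n]}$ lie within $O(N/n)$ of $B_1$ and $B_3$. By Lemma A.1(b), (A.1) and (A.4),

$$Z((0,t])+Z((t,n])=\ell_{(0,n]}(B_3)+Q(t)+O(u),\qquad Q(t)=4\sum_{i\le t}X_1^iX_2^i,$$

and $u=o(\sqrt N)$. The drift of $Q$ is $-2$, $0$ and $2$ on the three segments. Kolmogorov's inequality gives $Q(t)\ge Q(\eta_j)-o_P(\sqrt N)$ uniformly over $|t-\eta_j|\le\sqrt N$.

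The variables $\{Q(\eta_j)-Q(n/2)\}/\sqrt N$, $j=1,2$, converge to independent, nondegenerate centered normals. With probability at least $1/4-o(1)$, the first cut is therefore farther than $\sqrt N$ from both change points.

Finally, splitting any current interval at $\eta_j$ gives $\|B_U-B_V\|\ge\Delta$, because the correlations increase. By (A.7) and Lemma A.2, the recursion cannot stop until each $\eta_j$ has a cut within $O(u)$ of it. Hence $\widehat K\ge3>K$ with probability at least $1/4-o(1)$.

## References

Bai, J. (1997). Estimation of a change point in multiple regression models. *Review of Economics and Statistics* **79** 551–563.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* **19** 521–547.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics* **37** 1705–1732.

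Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* **2** 499–526.

Fryzlewicz, P. (2014). Wild binary segmentation for multiple change-point detection. *The Annals of Statistics* **42** 2243–2281.

Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2020). Inference on the change point for high dimensional dynamic graphical models. *arXiv:2005.09711*.

Kovács, S., Bühlmann, P., Li, H. and Munk, A. (2023). Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika* **110** 249–256.

Leonardi, F. and Bühlmann, P. (2016). Computationally efficient change point detection for high-dimensional regression. *arXiv:1601.03704*.

Li, W., Wang, D. and Rinaldo, A. (2023). Divide and conquer dynamic programming: an almost linear time change point detection methodology in high dimensions. *arXiv:2301.10942*.

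Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer. Theorem numbering as in *arXiv:1603.00897*.

Qian, C., Wang, G., Wang, Z. and Zou, C. (2024). Changepoint detection in complex models: cross-fitting is needed. *arXiv:2411.07874*.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* **18**, no. 82.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *The Annals of Statistics* **51** 1586–1610.

Wang, D., Lin, K. and Willett, R. (2019). Statistically and computationally efficient change point localization in regression settings. *arXiv:1906.11364*.

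Wang, X., Liu, B., Zhang, X. and Liu, Y. Efficient oracle-based estimation and inference for multiple change points in high-dimensional Gaussian graphical models. Manuscript.

Xu, H., Wang, D., Zhao, Z. and Yu, Y. (2024). Change-point inference in high-dimensional regression models under temporal dependence. *The Annals of Statistics* **52** 999–1026.
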